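# Unimodal Bandits with Plateaus: Bounded Remote Exploration and a Sharp Remainder

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits with rewards in a one-dimensional exponential family and means that are unimodal on a graph, allowing ties, plateaus and several optimal arms. We introduce Flood-UB, an anytime algorithm that is asymptotically optimal on this whole class. In expectation, it pulls the arms not adjacent to an optimal arm a bounded number of times, and the other sub-optimal arms at most $(\log T+(\frac32+o(1))\log\log T)/\mathrm{KL}$ times. Its finite-time bounds do not involve the differences between sub-optimal means. A matching lower bound shows that the coefficient $\frac32$ cannot be reduced without giving up the bounded number of pulls. These results strengthen the guarantee given by Saber, Ménard and Maillard (2021) for IMED-UB, an algorithm that we show has regret at least $T^{1/2-o(1)}$ on a plateau of two arms.

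## 1 Introduction

In a stochastic multi-armed bandit (Thompson, 1933; Robbins, 1952), a learner faces a configuration $\nu=(\nu_a)_{a\in\mathcal A}$ of $K\ge2$ unknown distributions with means $(\mu_a)_{a\in\mathcal A}$. At step $t$ it uses its past observations to select an arm $a_t$, and collects a fresh sample $X_t$ from $\nu_{a_t}$. Its performance after $T$ steps is measured by the regret
$$R(\nu,T)=T\mu^\star-\mathbb E_\nu\sum_{t=1}^TX_t,\qquad \mu^\star=\max_a\mu_a .$$
Lai and Robbins (1985) showed that an algorithm that does well on all configurations must have logarithmic regret, with an explicit constant. KL-UCB (Cappé et al., 2013) and DMED and IMED (Honda and Takemura, 2010, 2015) attain the optimal constant in several reward models. Panda and Agrawal (2026) give a recent treatment of general rewards. Terms of order $\log\log T$ in the unstructured problem are discussed by Honda and Takemura (2015) and Garivier et al. (2019).

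**Structured configurations.** When the means obey known constraints, the relevant lower bound is that of Graves and Lai (1997). Generic algorithms aiming at it include those of Combes et al. (2017) and Degenne et al. (2020). Their guarantees are stated for a unique optimal arm and allow an unbounded $o(\log T)$ remainder.

Unimodal bandits on graphs go back to Yu and Mannor (2011). Combes and Proutiere (2014) found the optimal constant and attained it with OSUB. Unimodal Thompson Sampling (Paladino et al., 2017) was analysed for Bernoulli rewards by Trinh et al. (2020). They obtain $1+\varepsilon$ times the optimal logarithmic term plus a constant, with boundedly many pulls outside the neighbourhood of the best arm. Saber et al. (2020, 2021) proposed IMED-UB, first for Gaussian rewards and then for exponential families. Later work treats multimodal means (Réveillard and Combes, 2025) and almost sure guarantees (Wang, 2026).

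**Unimodal structure.** The arms are the vertices of a known connected undirected graph $G$, and $\mathcal V_a$ is the set of neighbours of $a$. Rewards come from a known exponential family with densities
$$f(x,\mu)=\exp\big(\theta(\mu)x-\psi(\theta(\mu))\big).$$
The mean $\mu$ ranges over an open interval $\Theta$, and the variance $V(\mu)=\psi''(\theta(\mu))$ is positive.

OSUB, Unimodal Thompson Sampling and IMED-UB are analysed on the set $\mathcal D$ of configurations with a unique optimal arm that every other arm reaches along a path of strictly increasing means. We work on the larger set
$$\overline{\mathcal D}=\big\{\nu:\ \text{for every }u\in\mathbb R,\ \{a:\mu_a\ge u\}\text{ is empty or connected in }G\big\}.$$
It contains, for instance, response curves with flat stretches or a flat top.

The set $\overline{\mathcal D}$ is the closure of $\mathcal D$. Indeed, increasing paths become non-decreasing paths in the limit. Conversely, the arms of $\nu\in\overline{\mathcal D}$ can be listed by non-increasing mean so that each arm after the first is adjacent to an earlier one. Lowering the $i$-th mean by $i\eta$, for small $\eta>0$, then gives an element of $\mathcal D$.

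Our point of comparison is Theorem 5 of Saber et al. (2021). Let $\nu\in\mathcal D$ and $0<\varepsilon<\varepsilon_\nu:=\min_{a\ne a'}|\mu_a-\mu_{a'}|/2$. That theorem bounds the expected number of pulls of a neighbour $a$ of the optimal arm by
$$\frac{1+\alpha_\nu(\varepsilon)}{\mathrm{KL}(\mu_a|\mu^\star)}\log T+O_{\nu,\varepsilon}\big(\sqrt{\log T}\big),$$
where $\alpha_\nu(\varepsilon)\to0$ as $\varepsilon\to0$. For the remaining sub-optimal arms the bound is $O_{\nu,\varepsilon}(\sqrt{\log T})$. The statement is empty as soon as two means coincide.

**Contributions.** We introduce Flood-UB and analyse it on all of $\overline{\mathcal D}$, for every one-dimensional exponential family (Theorem 6). The factor $1+\alpha_\nu(\varepsilon)$ becomes $1$. The $\sqrt{\log T}$ term becomes a term of order $\log\log T$ next to the optimal arms, and a constant elsewhere. The quantity $\varepsilon_\nu$ disappears.

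We then show that the new remainder is sharp. A series test determines, up to an additive constant, which remainders are compatible with boundedly many pulls away from the optimal arms (Theorem 3 and Corollary 8).

Finally, we show that a new algorithm is needed (Section 5). IMED-UB has polynomial regret on a plateau. With Exponential rewards, the $O(\sqrt{\log T})$ bound quoted above fails even for distinct means.

**Notations.** Let $\mathcal A^\star$ be the set of optimal arms, $\Delta_a=\mu^\star-\mu_a$, and $\Delta_{\min}$ the smallest positive gap. We assume that some arm is sub-optimal.

A sub-optimal arm is a *boundary* arm if it has a neighbour in $\mathcal A^\star$, and is *remote* otherwise. The set of boundary arms is $\partial\mathcal A^\star$. A boundary arm with a remote neighbour is a *gateway*.

We write $N_a(t)$ for the number of pulls of $a$ in the first $t$ steps and $N_a(\infty)$ for its limit, so that $R(\nu,T)=\sum_a\Delta_a\mathbb E_\nu N_a(T)$. The successive rewards of arm $a$ form an i.i.d. sequence $X_{a,1},X_{a,2},\dots$ The divergence between the laws with means $x$ and $y$ is
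$$\mathrm{KL}(x|y)=\int_x^y\frac{z-x}{V(z)}\,dz.\tag{1}$$
Last, we set $\Lambda(\delta)=\log\big(K(e+1/\delta)\big)$ for $\delta>0$.

## 2 Regret lower bound

The lower bounds concern algorithms with the following properties. Both are required of each configuration separately, with no uniformity.

**Definition 1 (Consistent and confined algorithms).** An algorithm is *consistent* if $\mathbb E_\nu N_a(T)=o(T^\alpha)$ for all $\nu\in\overline{\mathcal D}$, all sub-optimal $a$ and all $\alpha>0$. It is *confined* if $\mathbb E_\nu N_a(\infty)<\infty$ for all $\nu\in\overline{\mathcal D}$ and all remote $a$.

Raising the mean of a boundary arm keeps a configuration in $\overline{\mathcal D}$. Each superlevel set is either unchanged, or gains a vertex adjacent to it, or goes from empty to a singleton. The argument of Combes and Proutiere (2014) therefore carries over.

**Proposition 2 (Lower bound on the regret).** For every consistent algorithm and every $\nu\in\overline{\mathcal D}$,
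$$\liminf_{T\to\infty}\frac{R(\nu,T)}{\log T}\ge c(\nu):=\sum_{a\in\partial\mathcal A^\star}\frac{\Delta_a}{\mathrm{KL}(\mu_a|\mu^\star)}.$$

*Proof.* Raise the mean of $a\in\partial\mathcal A^\star$ to some $z>\mu^\star$. By consistency, the event $\{N_a(T)\le T/2\}$ has probability $1-o(1)$ before the change and at most $T^{-1+o(1)}$ after it. Inequality (13) of Appendix B gives $\mathrm{KL}(\mu_a|z)\,\mathbb E_\nu N_a(T)\ge(1-o(1))\log T$. Let $z\downarrow\mu^\star$ and sum over $a$. ∎

A confined algorithm must also rule out that a gateway is exactly level with the best arm and hides a better arm behind it. This gives a finer bound, proved in Appendix A.1.

**Theorem 3 (Refined lower bound).** Consider a consistent and confined algorithm. Let $a$ be a gateway of $\nu\in\overline{\mathcal D}$, and let $\nu^x$ be $\nu$ with $\mu_a$ replaced by $x$. For Lebesgue-almost every $x\in(\mu_a,\mu^\star)$,
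$$\sum_{T\ge2}\sqrt{\log T}\,\exp\Big(-\mathrm{KL}(x|\mu^\star)\,\mathbb E_{\nu^x}N_a(T)\Big)<\infty.\tag{2}$$

For a positive sequence $\varphi$, put
$$\Phi(T)=\log\varphi(T)+\tfrac12\log\log T .$$

**Remark 4.** By Fubini's theorem, for almost every mean vector in $\overline{\mathcal D}$, the series (2) converges with $x=\mu_a$ at every gateway $a$. Let $s_T$ be the sum over the gateways of the $T$-th terms. If $\sum_T1/\varphi(T)=\infty$, then $\liminf_T\varphi(T)s_T=0$. So along one sequence of horizons, common to all gateways,
$$\mathrm{KL}(\mu_a|\mu^\star)\,\mathbb E_\nu N_a(T)-\Phi(T)\longrightarrow+\infty .$$
Take $\varphi(T)=T\log T\log\log T$ for large $T$. For almost every $\nu$ whose boundary arms are all gateways, we obtain
$$\limsup_{T\to\infty}\Big[R(\nu,T)-c(\nu)\big(\log T+\tfrac32\log\log T+\log\log\log T\big)\Big]=+\infty.\tag{3}$$
On a path, the condition on the boundary arms holds whenever the best arm has at least two arms on each side.

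**Remark 5.** A bound on the pulls of remote arms must grow at least like $\log(1/\Delta_{\min})$ in general. On a path of three unit-variance Gaussian arms, let $\nu$ have means $(0,-\delta,-1)$ and $\nu'$ have means $(0,0,1)$. Take $T=\lceil\delta^{-2}\rceil$ and let $\delta\to0$.

For a consistent algorithm, the event $\{N_3(T)\le T/2\}$ has probability $o(T^{-1/2})$ under $\nu'$. Under $\nu$ it has probability at least $1/2$, unless $\mathbb E_\nu N_3(T)\ge T/4$. In the first case, (13) gives $1+2\mathbb E_\nu N_3(T)\ge\frac14\log T-\log2$. In both cases, $\mathbb E_\nu N_3(T)\ge\frac14\log(1/\delta)-1$ for small $\delta$.

## 3 Optimal algorithm for unimodal bandits with plateaus

IMED-UB looks only at the neighbours of the current best arm, so it crosses a plateau only when noise changes the identity of that arm. Flood-UB also looks past any arm that has used up its current allowance of pulls.

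**Notations.** Fix a probability $\pi$ on $\Theta$ with a positive continuous density. Fix a non-decreasing sequence $\varphi$ such that
$$3\le\varphi(r)\le(r+2)^2,\qquad\sum_{r\ge1}\frac1{\varphi(r)}<\infty,\tag{4}$$
and let $\beta_r=\log(K\varphi(r))\ge1$. Our default is $\varphi(r)=r\log r\,(\log\log r)^2$ for $r\ge16$, and $\varphi(r)=3$ for $r<16$.

We use the mixture confidence sequences of Robbins (1970) and Lai (1976), whose role in bandits is developed by Kaufmann and Koolen (2021):
$$M_{a,n}(y)=\int_\Theta\prod_{i=1}^n\frac{f(X_{a,i},x)}{f(X_{a,i},y)}\,\pi(dx),\qquad J^r_{a,n}=\{y\in\Theta:\ \log M_{a,n}(y)\le\beta_r\}.$$
The integral is almost surely finite. The set $J^r_{a,n}$ is non-empty, since some $y$ has likelihood at least the $\pi$-average. It is an interval, closed in $\Theta$, since the log-likelihood is continuous and concave in $\theta$.

At any moment of round $r$, we write $N_a$ for the current number of pulls of $a$, and
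$$J_a=J^r_{a,N_a},\qquad L_a=\inf J_a,\qquad U_a=\sup J_a.$$

### 3.1 The Flood-UB algorithm

In round $r$, the total number of pulls of each arm is capped at $r$. An arm with $N_a=r$ is called *saturated*.

> **Algorithm 1: Flood-UB**
>
> For each round $r=1,2,\dots$, repeat the following steps.
>
> 1. Choose a current best arm $\hat a^\star\in\arg\max_aL_a$.
> 2. Let the *candidates* be $\hat a^\star$ and all neighbours of saturated arms.
> 3. If some candidate $a$ satisfies $N_a<r$ and $U_a\ge L_{\hat a^\star}$, pull any such arm. Otherwise, end the round.

No arm is saturated when a round starts, so $\hat a^\star$ can be pulled. Each round thus contains at least one pull and finitely many, and step $T$ belongs to a round $r\le T$.

The comparison in step 3 is that of successive elimination (Even-Dar et al., 2006), except that no arm is discarded for good. Working in rounds with a divergence test recalls DMED, and searching locally around a current best arm comes from OSUB and IMED-UB. The new ingredient is step 2, in which the search spreads through saturated arms only.

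### 3.2 Asymptotic optimality of Flood-UB

Our main result is the following.

**Theorem 6 (Upper bounds).** Let $I\subset\Theta$ be a compact interval. There is a constant $C$, depending only on the exponential family, $\pi$, $\varphi$ and $I$, with the following property. For every graph $G$, every $\nu\in\overline{\mathcal D}$ with means in $I$, every $T\ge3$ and every sub-optimal arm $a$, Flood-UB satisfies
$$\mathbb E_\nu N_a(T)\le\frac{\log\varphi(T)+\frac12\log\log T}{\mathrm{KL}(\mu_a|\mu^\star)}+C\,\frac{\Lambda(\Delta_a)}{\Delta_a^2}.\tag{5}$$
For every remote arm $a$, it also satisfies
$$\mathbb E_\nu N_a(\infty)\le C\,\frac{\Lambda(\Delta_{\min})}{\Delta_a^2}.\tag{6}$$

The algorithm does not know $I$, so the theorem applies to every $\nu\in\overline{\mathcal D}$.

**Corollary 7 (Asymptotic optimality).** Flood-UB is consistent and confined, and $R(\nu,T)/\log T\to c(\nu)$ for every $\nu\in\overline{\mathcal D}$. With the default $\varphi$, means in $I$ and $T\ge16$,
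$$R(\nu,T)\le c(\nu)\big(\log T+\tfrac32\log\log T+2\log\log\log T\big)+C\,\Lambda(\Delta_{\min})\sum_{a\notin\mathcal A^\star}\frac1{\Delta_a}.\tag{7}$$
If moreover $T\ge K$, then $R(\nu,T)\le C'\sqrt{KT\log T}$, where $C'$ has the same dependencies as $C$.

*Proof.* Use (5) for boundary arms and (6) for remote arms. This gives consistency, confinement and (7). For the default $\varphi$, which is the choice meant in the limit statement, (7) and Proposition 2 give the limit.

For the last claim, arms with $\Delta_a\le\sqrt{K\log T/T}$ contribute at most $\sqrt{KT\log T}$ in total. By (5) and (1), each other arm contributes $O(\log T/\Delta_a)$. ∎

The bounds (3) and (7) differ only in the coefficient of $\log\log\log T$. The next statement closes this gap.

**Corollary 8 (Exact remainder).** Let $G$ be connected and not complete, and let $\varphi\ge3$ be any non-decreasing sequence. The following are equivalent.

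1. Some consistent and confined algorithm satisfies $\mathrm{KL}(\mu_a|\mu^\star)\,\mathbb E_\nu N_a(T)\le\Phi(T)+O_\nu(1)$ for all $\nu\in\overline{\mathcal D}$ and all $a\in\partial\mathcal A^\star$.
2. The series $\sum_T1/\varphi(T)$ converges.

*Proof.* If the series converges, run Flood-UB with the sequence $\min\{\varphi(r),(r+2)^2\}$, which satisfies (4).

Conversely, $G$ has two vertices at distance two. Means that decrease with the distance to one of them give a configuration with a gateway. Under statement 1, the $T$-th term of (2) is at least a positive constant times $1/\varphi(T)$, so Theorem 3 gives statement 2. ∎

## 4 Flood-UB finite time analysis

Following the scheme of Saber et al. (2021), we first extract from the algorithm lower and upper bounds on the numbers of pulls that hold along each trajectory. Here the lower bound says that, after an integrable number of rounds, every round saturates all optimal arms. It is the only place where unimodality is used. These bounds yield (6). A first-passage estimate for a random walk then yields (5).

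### 4.1 Notations

Fix $\nu\in\overline{\mathcal D}$ with means in $I$, and an optimal arm $a^\star$. The letters $c$ and $C$ denote positive constants that depend only on the family, $\pi$, $\varphi$ and $I$. They may change from line to line.

We need two deterministic properties of the mixture, proved in Appendix A.2.

**Lemma 9 (Mixture estimates).** There are constants $C_0\ge0$ and $C_1\ge|I|^2$ such that the following holds whatever the rewards.

(i) For $x\in I$ and $n\ge1$, we have $\log M_{a,n}(x)\ge-\frac12\log n-C_0$.

(ii) If $J^r_{a,n}$ contains two points of $I$ at distance $\delta>0$, then
$$n+1\le m(r,\delta):=C_1\delta^{-2}\big(\beta_r+\log(e+1/\delta)\big).$$

The function $m$ is non-decreasing in $r$ and non-increasing in $\delta$. For $0<\delta\le|I|$ it is at least $1$, and we define
$$\rho(\delta)=\max\{r\ge1:\ r\le m(r,\delta)\}.$$
By (4), $r\le m(r,\delta)$ implies $r\le C\delta^{-2}\Lambda(\delta)\sqrt r$. Hence $\rho(\delta)\le C\delta^{-4}\Lambda(\delta)^2$, and using (4) again,
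$$\beta_{\rho(\delta)}\le C\Lambda(\delta).\tag{8}$$

### 4.2 Non-reliable rounds

Let
$$\tau=\min\Big\{r\ge1:\ \max_a\sup_n\log M_{a,n}(\mu_a)\le\beta_r\Big\}.$$
Throughout every round $r\ge\tau$, we have $\mu_a\in J_a$ for all arms $a$.

**Lemma 10 (Non-reliable rounds).** We have $\mathbb E_\nu\tau\le1+\sum_r1/\varphi(r)\le C$.

*Proof.* Each sequence $(M_{a,n}(\mu_a))_{n\ge0}$ is a non-negative martingale started at $1$. Ville's inequality and a union bound give $\mathbb P_\nu(\tau>r)\le Ke^{-\beta_r}=1/\varphi(r)$. Sum over $r$. ∎

### 4.3 Algorithm-based empirical bounds

**Lemma 11 (Empirical lower bounds).** At the end of each round $r\ge\tau$, every optimal arm has $r$ pulls.

*Proof.* Consider the moment when the round ends, and let $S=\{a:\mu_a\ge\mu_{\hat a^\star}\}$. Every $a\in S$ satisfies
$$U_a\ge\mu_a\ge\mu_{\hat a^\star}\ge L_{\hat a^\star}.$$
Since no arm can be pulled, every candidate in $S$ is saturated. Thus $\hat a^\star$ is saturated, and so is every arm of $S$ adjacent to a saturated arm. As $S$ is connected, all its arms are saturated. Finally, $\mathcal A^\star\subset S$. ∎

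**Lemma 12 (Empirical upper bounds).** If a sub-optimal arm $a$ is pulled in a round $r>\tau$ when it has $n$ pulls, then $n+1\le m(r,\Delta_a/2)$. Consequently, throughout any round $r$,
$$N_a\le\max\{\tau,\ m(r,\Delta_a/2)\}.$$

*Proof.* At the time of the pull, Lemma 11 gives $n\le r-1\le N_{a^\star}$. Step 3 gives $U_a\ge L_{\hat a^\star}\ge L_{a^\star}$.

Let $z=(\mu_a+\mu^\star)/2$. If $U_a\ge z$, then $J_a$ contains $\mu_a$ and $z$. Otherwise $L_{a^\star}<z$, and $J_{a^\star}$ contains $z$ and $\mu^\star$. In either case, Lemma 9(ii) gives the first claim.

The second claim follows because a pull in a round $s\le\tau$ leaves $N_a\le\tau$. ∎

### 4.4 Reliable current best arm

**Lemma 13 (Reliable current best arm).** Let $a$ be sub-optimal, let $0<\delta\le\Delta_a/2$, and put $r_\delta=\max\{\tau,\rho(\delta)\}$.

(i) Throughout every round $r>r_\delta$, we have $L_{\hat a^\star}\ge\mu^\star-\delta$.

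(ii) In rounds $1,\dots,r_\delta$, arm $a$ is pulled at most $\max\{\tau,\ C_2\Lambda(\delta)/\Delta_a^2\}$ times, where $C_2$ is a constant.

*Proof.* In a round $r>r_\delta$, Lemma 11 gives $N_{a^\star}+1\ge r>m(r,\delta)$. The interval $J_{a^\star}$ contains $\mu^\star$, so by Lemma 9(ii) it does not contain the point $\mu^\star-\delta\in I$. Hence $L_{\hat a^\star}\ge L_{a^\star}\ge\mu^\star-\delta$, which is (i).

If $\tau\ge\rho(\delta)$, then (ii) follows from the cap on the number of pulls. Otherwise, apply Lemma 12 with $r=\rho(\delta)$ and use (8). ∎

### 4.5 Upper bounds on the numbers of pulls of sub-optimal arms

**Proof of (6).** Take $\delta=\Delta_{\min}/2$ and consider a round $r>r_\delta$. By Lemma 13(i),
$$\mu_{\hat a^\star}\ge L_{\hat a^\star}\ge\mu^\star-\Delta_{\min}/2,$$
so $\hat a^\star$ is optimal. By Lemma 12, every sub-optimal arm $b$ has $N_b\le\max\{\tau,m(r,\delta)\}<r$, so only optimal arms can be saturated.

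No remote arm is therefore a candidate after round $r_\delta$. For a remote arm $a$, Lemma 13(ii) gives
$$N_a(\infty)\le\tau+C_2\Lambda(\Delta_{\min}/2)/\Delta_a^2 .$$
Take expectations and use Lemma 10, together with $\Delta_a\le|I|$ and $\Lambda\ge1$. ∎

**Proof of (5).** Fix a sub-optimal arm $a$, and write
$$\Delta=\Delta_a,\quad\Lambda=\Lambda(\Delta),\quad\beta=\beta_T,\quad\delta=\frac{\Delta}{2\beta},\quad y=\mu^\star-\delta .$$
Consider the random walk
$$S_n=\sum_{i=1}^n\log\frac{f(X_{a,i},\mu_a)}{f(X_{a,i},y)}=\log M_{a,n}(y)-\log M_{a,n}(\mu_a).$$
Its increments have mean $\kappa=\mathrm{KL}(\mu_a|y)$ and variance $v=(\theta(y)-\theta(\mu_a))^2V(\mu_a)$.

We have $y-\mu_a\in[\Delta/2,\Delta]$, and $V=1/\theta'$ is bounded above and away from zero on $I$. Formula (1) then gives $0\le\mathrm{KL}(\mu_a|\mu^\star)-\kappa\le C\Delta\delta$, and
$$c\Delta^2\le\kappa\le C\Delta^2,\qquad v\le C\Delta^2,\qquad\frac1\kappa\le\frac1{\mathrm{KL}(\mu_a|\mu^\star)}+\frac C{\beta\Delta^2}.\tag{9}$$

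Define the deterministic quantities
$$n_1=\frac{C_2\Lambda(\delta)}{\Delta^2},\qquad n_2=m(T,\Delta/2),\qquad h=\beta+\tfrac12\log n_2+C_0 .$$
They satisfy
$$n_1\le\frac{C(\Lambda+\log\beta)}{\Delta^2},\qquad n_2\le\frac{C(\beta+\Lambda)}{\Delta^2},\qquad\beta\le h\le\beta+\tfrac12\log\beta+C\Lambda.\tag{10}$$

*Step 1: reduction to a first passage time.* Let $\sigma=\min\{n\ge1:S_n>h\}$. Suppose that $a$ is pulled in a round $r$ with $r_\delta<r\le T$, when it has $n\ge1$ pulls.

By Lemma 13(i), $U_a\ge y$. Since $\mu_a\in J_a$, this gives $y\in J_a$, and hence $\log M_{a,n}(y)\le\beta$. By Lemma 12, $n\le n_2$. Lemma 9(i) now yields $S_n\le h$, so $n\ne\sigma$.

Thus pull number $\sigma+1$ of arm $a$ cannot occur in such a round. If $\sigma\ge\max\{\tau,n_1\}$, Lemma 13(ii) shows that it cannot occur in an earlier round either, and then $N_a(T)\le\sigma$. In all cases $N_a(T)\le\tau+n_2$ by Lemma 12. Therefore
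$$N_a(T)\le\sigma+\tau+n_2\,\mathbf 1\{\sigma<\max\{\tau,n_1\}\}.\tag{11}$$

*Step 2: the exceptional event.* Let $n_0=\beta/(2\kappa)$. If $n_0<n_1$, then (9) and (10) give $\beta\le C(\Lambda+\log\beta)$, hence $\beta\le C\Lambda$. In that case
$$\mathbb E_\nu N_a(T)\le\mathbb E_\nu\tau+n_2\le C\Lambda/\Delta^2,$$
and (5) holds.

Assume now that $n_0\ge n_1$. The event in (11) implies $\tau>n_0$ or $\sigma\le n_0$. If $\sigma\le n_0$, then $S_\sigma-\sigma\kappa>\beta/2$. The inequalities of Markov and Kolmogorov give
$$\mathbb P_\nu\big(\sigma<\max\{\tau,n_1\}\big)\le\frac{\mathbb E_\nu\tau}{n_0}+\frac{4n_0v}{\beta^2}\le\frac C\beta .$$
By (10) and Lemma 10, the last two terms of (11) have total expectation at most $C\Lambda/\Delta^2$.

*Step 3: the passage time.* By Lemma 17, (9) and (10),
$$\mathbb E_\nu\sigma\le\frac{h+\kappa+v/\kappa}{\kappa}\le\frac{\beta+\frac12\log\beta}{\mathrm{KL}(\mu_a|\mu^\star)}+\frac{C\Lambda}{\Delta^2}.$$
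Finally, $\beta=\log\varphi(T)+\log K$, and (4) gives $\beta\le C\Lambda\log T$. So $\beta+\frac12\log\beta\le\Phi(T)+C\Lambda$. Since $\mathrm{KL}(\mu_a|\mu^\star)\ge c\Delta^2$, this proves (5). ∎

## 5 Comparison with IMED-UB

We compare the algorithms analytically on the path $1-2-3$. After one pull of each arm, IMED-UB takes an arm with the largest empirical mean $\hat\mu^\star$. Among this arm and its neighbours, it pulls a minimizer of the index $N_a\mathrm{KL}(\hat\mu_a|\hat\mu^\star)+\log N_a$.

**Proposition 14 (A plateau).** With unit-variance Gaussian rewards and means $(0,0,1)$, IMED-UB has regret at least $T^{1/2-o(1)}$.

The proof is in Appendix A.3. On the same configuration, Flood-UB with the default $\varphi$ has regret at most $2\log T+O(\log\log T)$.

At a fixed horizon, the regret is continuous in the means. Considering the means $(-\eta,0,1)$ as $\eta\downarrow0$, we see that IMED-UB satisfies no bound of the form (7), even on configurations with distinct means.

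**Proposition 15 (Exponential rewards).** With Exponential rewards and means $(1,2,3)$, IMED-UB satisfies $\liminf_T\mathbb E_\nu N_1(T)/\log T>0$.

*Proof.* Let $1\le t\le T-2$, and consider three independent events:

- all running means of arm 1 are at least $1/2$;
- $X_{3,1}<1/2$;
- $X_{2,1}\le1/(2et)$.

The first has positive probability, because a random walk with positive drift stays non-negative with positive probability. Their intersection thus has probability at least $p/t$, for some $p>0$ independent of $t$ and $T$.

On the intersection, arm 1 is the empirical best arm as long as the others have one pull each. Its index is $\log N_1$, while that of arm 2 is
$$\log(\hat\mu_1/X_{2,1})+X_{2,1}/\hat\mu_1-1>\log t .$$
So arm 1 is pulled as long as $N_1\le t$. This gives $\mathbb P_\nu(N_1(T)\ge t)\ge p/t$, and we sum over $t$. ∎

Here arm 1 is remote and the means are distinct. The $O(\sqrt{\log T})$ bound of Saber et al. (2021) therefore needs a restriction on the family. The boundary-crossing inequality, in the form quoted in their appendix, fails for Exponential rewards. A single sample crosses the level $\log n$ with probability of order $1/n$, which exceeds the stated $O(1/(n\sqrt{\log n}))$. Theorem 6 does cover this family.

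## Conclusion

Flood-UB attains the optimal logarithmic regret on the closure of the unimodal class, for every one-dimensional exponential family. It pulls remote arms a bounded number of times in expectation, and its finite-time bounds do not depend on the differences between sub-optimal means. Among consistent and confined algorithms, the attainable remainders are described exactly by the convergence of $\sum_T1/\varphi(T)$.

The refined lower bound concerns gateways and holds almost everywhere. We do not claim that (5) is sharp for the other boundary arms, nor that the $\log K$ in our constants is necessary. Unlike IMED-UB, the algorithm needs a one-dimensional integral and the endpoints of an interval for each arm, and we have not evaluated it numerically.

## A Remaining proofs

### A.1 Proof of Theorem 3

The factor $\sqrt{\log T}$ comes from averaging over the unknown mean of the gateway. The same effect underlies the almost-everywhere coding bound of Rissanen (1984) and the analysis of mixture tests by Pollak (1978).

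Fix a remote neighbour $b$ of $a$ and a point $z\in\Theta$ with $z>\mu^\star$. We use two modifications of $\nu$, neither of which depends on $x$:

- in $\tilde\nu$, arm $a$ has mean $z$;
- in $\nu'$, arm $a$ has mean $\mu^\star$ and arm $b$ has mean $z$.

The configurations $\nu^x$, $\tilde\nu$ and $\nu'$ belong to $\overline{\mathcal D}$, since each is obtained by raising a boundary arm once or twice in succession.

Let $N_\star(T)$ count the pulls of the arms that are optimal in $\nu$. These arms are optimal in $\nu^x$. In $\nu'$ they are remote, because the only optimal arm is $b$, which is adjacent to none of them. Since the algorithm is confined,
$$\mathbb E_{\nu'}N_\star(\infty)<\infty\qquad\text{and}\qquad\mathbb E_{\nu^x}N_b(\infty)<\infty .$$

Set $n=\lfloor\log T/(8\,\mathrm{KL}(\mu_a|z))\rfloor$, and consider only $T$ large enough that $1\le n\le T/2$. Let $\hat x$ be the mean of $X_{a,1},\dots,X_{a,n}$, and let
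$$E_T=\{N_\star(T)\ge T/2,\ N_a(T)\ge n\}.$$
On $E_T$, the variable $\hat x$ is determined by the first $T$ steps. The $O(\cdot)$ terms below may depend on $x$.

*Step 1: $\mathbb P_{\nu^x}(E_T^c)=O(1/\log T)$.* Consistency and Markov's inequality give
$$\mathbb P_{\nu^x}(N_\star(T)<T/2)=o(T^{-1/2}),\qquad\mathbb P_{\tilde\nu}(N_a(T)<n)=o(T^{-1/2}).$$
Let $W_k=\sum_{i\le k}\log\big(f(X_{a,i},x)/f(X_{a,i},z)\big)$. The log-likelihood ratio of $\nu^x$ to $\tilde\nu$ after $T$ steps is $W_{N_a(T)}$. Hence
$$\mathbb P_{\nu^x}(N_a(T)<n)\le T^{1/4}\,\mathbb P_{\tilde\nu}(N_a(T)<n)+\mathbb P_{\nu^x}\Big(\max_{k\le n}W_k>\tfrac14\log T\Big).$$
We have $n\,\mathrm{KL}(x|z)\le\frac18\log T$. By Kolmogorov's inequality, the last probability is $O(n/\log^2T)=O(1/\log T)$.

*Step 2: a summable sequence.* Define
$$q_T(x)=T^{-2}+\sqrt n\;\mathbb E_{\nu'}\big[\mathbf 1_{E_T}\,e^{-n(\hat x-x)^2}\big].$$
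Since $\int_{\mathbb R}\sqrt n\,e^{-n(\hat x-x)^2}dx\le2$,
$$\int_{\mu_a}^{\mu^\star}\sum_T\big(q_T(x)-T^{-2}\big)\,dx\le2\sum_{T\ge1}\mathbb P_{\nu'}\big(2N_\star(\infty)\ge T\big)=4\,\mathbb E_{\nu'}N_\star(\infty)<\infty .$$
So $\sum_Tq_T(x)<\infty$ for almost every $x$.

*Step 3: change of measure.* Fix such an $x$, and let
$$g=\log\Big(1+\frac{\sqrt n}{q_T(x)}\,\mathbf 1_{E_T}\,e^{-n(\hat x-x)^2}\Big).$$
Then $\mathbb E_{\nu'}e^g\le2$. Since $\mathbb E_{\nu^x}[n(\hat x-x)^2]=V(x)$, we also have
$$\mathbb E_{\nu^x}g\ge\mathbb P_{\nu^x}(E_T)\log\frac{\sqrt n}{q_T(x)}-V(x)\ge\log\frac{\sqrt n}{q_T(x)}-O(1).$$
The last inequality uses Step 1 and $\sqrt n/q_T(x)\le T^3$. Now (12) gives
$$\mathrm{KL}(x|\mu^\star)\,\mathbb E_{\nu^x}N_a(T)+\mathrm{KL}(\mu_b|z)\,\mathbb E_{\nu^x}N_b(T)\ge\log\frac{\sqrt n}{q_T(x)}-O(1).$$
The second term on the left is bounded, and $n$ is of order $\log T$. The $T$-th term of (2) is therefore $O(q_T(x))$, which is summable. ∎

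### A.2 Proof of Lemma 9

We work in the natural parameter, where the log-likelihood is
$$l(w)=w\sum_{i\le n}X_{a,i}-n\psi(w).$$
Choose $\eta_0>0$ such that the closed $\eta_0$-neighbourhood of $\theta(I)$ lies in $\theta(\Theta)$. On this neighbourhood, $c\le\psi''\le C$ and the image of $\pi$ has density at least $c$.

(i) Let $u=\theta(x)$ and $\eta=\eta_0/\sqrt n$. The average of $l(u+w)-l(u)$ over $w\in[-\eta,\eta]$ is at least $-Cn\eta^2$, because the linear term averages to zero. By Jensen's inequality,
$$M_{a,n}(x)\ge c\int_{-\eta}^{\eta}e^{l(u+w)-l(u)}\,dw\ge\frac{2c\,\eta_0\,e^{-C\eta_0^2}}{\sqrt n}.$$

(ii) Let $u<u'$ be the natural parameters of the two points, so that $u'-u\ge c\delta$. Since $l''\le-cn$, every $w\in[u,u']$ satisfies
$$l(w)\ge\min\{l(u),l(u')\}+\tfrac{cn}2(w-u)(u'-w).$$
Integrate $e^{l(w)}$ over the middle half of $[u,u']$, which has prior mass at least $c\delta$. At whichever of the two points has the smaller likelihood, we obtain
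$$\beta_r\ge\log M_{a,n}\ge cn\delta^2+\log(c\delta).$$
This bounds $n$ as claimed. Since $\delta\le|I|$ and $\beta_r\ge1$, enlarging $C_1$ gives the bound on $n+1$. ∎

### A.3 Proof of Proposition 14

We use the two-sample martingale of Robbins and Siegmund (1974).

*An auxiliary process.* Let $Y_1,Y_2,\dots$ be i.i.d. standard Gaussian variables with running means $\bar Y_s$. Give $Y_1$ to arm 1 and $Y_2$ to arm 2. Give each later variable to arm 1 if
$$\log N_1\le N_2(\hat\mu_1-\hat\mu_2)^2/2+\log N_2,$$
and to arm 2 otherwise. Equality has probability zero. As long as arm 1 is the unique empirical best arm, IMED-UB follows this rule.

The variables $\xi_{s+1}=Y_{s+1}-\bar Y_s$ are independent centred Gaussians with variances $(s+1)/s$. The $\sigma$-field $\mathcal G_s=\sigma(\xi_2,\dots,\xi_s)$ is generated by the differences of $Y_1,\dots,Y_s$, so it determines which arm receives $Y_{s+1}$.

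After $s\ge2$ samples, put
$$Z_s=N_1(\hat\mu_1-\bar Y_s)=\frac{N_1N_2}{s}(\hat\mu_1-\hat\mu_2).$$
The increment $Z_{s+1}-Z_s$ equals $N_2\,\xi_{s+1}/(s+1)$ if arm 1 is chosen, and $-N_1\,\xi_{s+1}/(s+1)$ otherwise. Hence $Z$ is a $(\mathcal G_s)$-martingale with conditionally Gaussian increments of variance at most $1$. In particular, $\mathbb EZ_s^2\le s$ and $\mathbb P(Z_s>w)\le e^{-w^2/2s}$ for $w>0$.

Let $\zeta=\min\{s\ge2:Z_s\le0\}$. The process $Z_s\mathbf 1\{\zeta>s\}=(Z_{s\wedge\zeta})^+$ is a submartingale with initial mean $c_0=\mathbb EZ_2^+>0$.

*Arm 1 stays ahead of arm 2.* For large $T$, let $k=\lceil\log^2T\rceil$ and $u=\sqrt{6\log k}$. Define
$$F=\{\bar Y_s-\bar Y_k\ge-u\text{ for all }s\le k\},\qquad F'=\{\bar Y_s\ge-1\text{ for all }k\le s\le T\}.$$
Then $F\in\mathcal G_k$. Gaussian tail bounds give $\mathbb P(F^c)\le k^{-2}$ and $\mathbb P(F'^c)\le Te^{-k/2}=o(1/T)$.

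By the submartingale property and the Cauchy–Schwarz inequality,
$$\mathbb E[Z_T;\ \zeta>T,\ F]\ge\mathbb E[Z_k;\ \zeta>k,\ F]\ge c_0-k^{-1/2}.$$
Also $\mathbb E[Z_T;\ Z_T>\sqrt T\log T]\to0$. Therefore, for large $T$,
$$\mathbb P(\zeta>T,\ F,\ F')\ge\frac{c_0}{2\sqrt T\log T}.$$
On this event, $\hat\mu_1>\hat\mu_2$ and $\hat\mu_1>\bar Y_s\ge-u-1$ for all $2\le s\le T$.

*Arm 3 is not pulled again.* Independently of the above, $X_{3,1}<-u-1$ with probability $e^{-O(u^2)}=T^{-o(1)}$. When both events occur, arm 1 remains the empirical best arm up to step $T$, and arm 3 is pulled only once. The regret is thus at least $(T-1)\,T^{-1/2-o(1)}$. ∎

## B Generic tools

The first tool combines the chain rule for the divergence between two bandit models (see Garivier et al., 2019) with the Donsker–Varadhan inequality.

**Lemma 16 (Change of measure).** For any algorithm, any configurations $\nu,\nu'$ and any bounded measurable function $g$ of the first $T$ steps,
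$$\sum_a\mathrm{KL}(\mu_a|\mu'_a)\,\mathbb E_\nu N_a(T)\ge\mathbb E_\nu g-\log\mathbb E_{\nu'}e^g.\tag{12}$$
For an event $E$ of positive probability determined by these steps, the choice $g=\log(1+\mathbf 1_E/\mathbb P_{\nu'}(E))$ gives
$$\sum_a\mathrm{KL}(\mu_a|\mu'_a)\,\mathbb E_\nu N_a(T)\ge\mathbb P_\nu(E)\log\frac1{\mathbb P_{\nu'}(E)}-\log2.\tag{13}$$

The second combines Wald's identity with the overshoot bound of Lorden (1970, Theorem 1).

**Lemma 17 (First passage).** Let $(S_n)$ be a random walk whose i.i.d. increments have mean $\kappa>0$ and finite variance $v$. For $h\ge0$, the time $\sigma=\min\{n\ge1:S_n>h\}$ satisfies
$$\kappa\,\mathbb E\sigma\le h+\frac{v+\kappa^2}{\kappa}.$$

We also use two maximal inequalities, valid for $s>0$. Ville's inequality states that a non-negative martingale started at $1$ ever exceeds $s$ with probability at most $1/s$. Kolmogorov's inequality states that, for the walk above, $\mathbb P\big(\max_{k\le n}(S_k-k\kappa)\ge s\big)\le nv/s^2$.
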